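# Interactive Encoding and Decoding with Decoder-Selected Parity Checks: The Tradeoff between Feedback and Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive encoding and decoding is studied when the encoder sends only parity checks of a binary source, and the decoder, which holds side information from a finite alphabet $\mathcal Y$, selects the checks through feedback. The density of a scheme is the number of ones per source bit in its parity-check matrix. Common randomness is allowed and decoding complexity is unrestricted.

For every memoryless pair $(X,Y)$ with known statistics and $0<\mathrm H(X|Y)<1$, the least density compatible with forward rate $\mathrm H(X|Y)+\epsilon$ and backward rate $\beta$ is shown to be

$$\frac{\mathrm H(X|Y)}{\ln(1/g)}\ln\frac1{\epsilon+\beta}+O\Big(\ln\ln\frac1{\epsilon+\beta}\Big),\qquad g=\mathbb E\big[\mathbb E[(-1)^X|Y]^2\big],$$

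as $\epsilon+\beta\to0$. Thus the classical density bound for LDPC codes survives feedback as a bound on the total rate, but its whole cost can be moved to the backward link.

It is then shown that one absolute constant bounds the density for all sources, provided the backward rate may be as large as $\lceil\log_2|\mathcal Y|\rceil$ plus the forward rate. At this density, the expected forward rate is asymptotically no larger than the rate of any given conditional prefix code on every individual sequence pair. Finally, for a binary symmetric correlation with known cross-over probability $p$ and backward rate $\mathrm H(p)$, the least density at which the forward rate attains $\mathrm H(p)$ tends to $2$ as $p\to0$.

## Index Terms

Feedback, information reconciliation, interactive encoding and decoding, low-density parity-check code, parity-check density, Slepian-Wolf coding, syndrome accumulation.

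## I. Introduction

In interactive encoding and decoding (IED), introduced by Yang and He [1], a decoder holding side information $Y$ learns a source $X$ through two-way communication with an encoder. A scheme has a forward rate and a backward rate, and both are charged. Universal IED schemes attain the conditional entropy rate of every stationary, ergodic pair, even when the encoder is linear [2].

Meng and Yang [3] built such schemes from low-density parity-check (LDPC) codes. Their encoder sends sums of syndromes over successively finer partitions of the rows of a sparse matrix, a procedure called syndrome accumulation. The partitions are fixed in advance, and the feedback only says when to stop. The backward rate vanishes, while the forward rate approaches $\mathrm H(X|Y)$ as the average variable degree $\bar l$ tends to infinity.

For a fixed matrix and symmetric side information, this growth is unavoidable. By the bounds of Gallager [4], Sason and Urbanke [5], and Wiechman and Sason [6], redundancy $\epsilon$ requires $\bar l=\Omega(\ln(1/\epsilon))$. The reason is that a short parity check is biased, and so conveys less than one bit.

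That argument does not apply to a check selected by a decoder that already knows something about the source. Since IED provides a backward link and puts a price on it, a natural question arises: how much density can a given backward rate save? We obtain the following answers.

- For memoryless pairs with known statistics, the required density depends on the forward redundancy $\epsilon$ and the backward rate $\beta$ only through $\epsilon+\beta$, up to an additive $O(\ln\ln\frac1{\epsilon+\beta})$. Theorem 1 gives the leading term exactly. In particular, any positive backward rate permits zero forward redundancy at finite density, and a vanishing backward rate does not.
- With a larger backward rate, the density need not depend on the source at all. An absolute constant suffices for all individual sequences and all stationary, ergodic pairs (Theorems 2 and 3).
- For a binary symmetric correlation with small $p$ and backward rate $\mathrm H(p)$, zero forward redundancy requires and is achieved with $2+o(1)$ ones per source bit (Theorem 4).

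Several earlier lines of work are related.

- The converses in [4]–[6] concern a matrix independent of the source. Ours starts from the same entropy inequality, but allows the matrix to be correlated with the source. Its leading coefficient is the one found without feedback in [6].
- Punctured variables allow graphs of bounded complexity to achieve capacity. This was shown for the erasure channel by Pfister, Sason and Urbanke [7], for symmetric channels by Hsu and Anastasopoulos [8], and recently for MacKay-Neal codes by Kasai [9]. The parity-check matrices of these codes on the transmitted bits remain subject to the density bounds. We borrow the mechanism, but let source bits located through feedback act as the punctured variables, so that the matrix itself is sparse.
- Adaptively selected checks are used in the Cascade protocol of Brassard and Salvail [10], whose optimized versions are compared by simulation in [11], and in closed-loop doping [12]. These works do not determine the density needed at the Slepian-Wolf limit. Dagan, Filmus, Gabizon and Moran [13] study identification near the entropy with other restricted families of questions.

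The paper is organized as follows. Section II defines the model, and Section III describes the schemes. Section IV treats general sources, Section V treats the binary symmetric case, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Convention

Let $\mathcal B=\mathrm{GF}(2)$, and let $wt(\cdot)$ count the ones in a vector or matrix. Entropies and $\log$ are to base 2, and $\mathrm H(p)$ is the binary entropy function. We write $(v)_l=v(v-1)\cdots(v-l+1)$. A *form* is a sum of source bits, and its *weight* is the number of bits in it. A *check* is a form whose value the encoder sends.

In a *scheme* $\mathcal I_n$, the encoder holds $x^n\in\mathcal B^n$ and the decoder holds $y^n\in\mathcal Y^n$. They share a finite-valued random variable $R$ independent of the source. In each round the encoder sends a possibly empty list of checks. After each round except the last, the decoder returns one bit. The list used in a round, and whether that round is the last, are determined by $R$ and the bits returned so far. At the end the decoder outputs an estimate of $x^n$.

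The rates $r_f(x^n,y^n|\mathcal I_n)$ and $r_b(x^n,y^n|\mathcal I_n)$ are the numbers of forward and backward bits per symbol, averaged over $R$. The word error probability is $P_e(\mathcal I_n|x^n,y^n)$. Their averages over the source are $r_f(\mathcal I_n)$, $r_b(\mathcal I_n)$ and $P_e(\mathcal I_n)$.

Let $\mathbf A$ be a matrix of least weight whose rows form a basis for the span of the checks sent. The *density* of the scheme is

$$\bar l(\mathcal I_n)=\frac1n\,\mathbb E\,wt(\mathbf A).$$

For syndrome accumulation on a matrix $\mathbf H$, we have $wt(\mathbf A)\le wt(\mathbf H)$ however the partitions are selected. Lower bounds on density therefore apply to the average variable degree of $\mathbf H$. Our upper bounds hold for a larger quantity, the total weight of all checks sent, on every input.

A *query strategy* is a randomized rule that adaptively asks for the values of nonzero forms in an unknown binary vector, and then estimates the vector. It becomes a scheme if the decoder returns each answer to the encoder. When $\mathcal Y=\mathcal B$, it may also be applied to $z^n=x^n+y^n$, since the decoder can add its own parities before returning the answers.

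We use two known facts.

**F1** (Spielman [14]). There are constants $c,\delta_0>0$ such that, for every $M$, some linear map $\mathcal B^M\to\mathcal B^{M'}$ with $M'\le cM$ is computed by at most $cM$ XOR gates and sends every nonzero vector to a vector of weight at least $\delta_0M'$.

**F2** (Gallager [4]). For each $\epsilon>0$ there is a $\delta>0$ such that, for all large $n$, some code of length $n$ and minimum distance at least $\delta n$ has a parity-check matrix with at most $\epsilon n$ rows and column weight 3.

## III. Interactive Encoding and Decoding Based on Carriers

### A. Carriers

Suppose that the value of a form is a fair bit given what the decoder knows. Sending it alone costs one check and wastes nothing. It may instead be added to many other checks and recovered jointly with them, still at the cost of one check. Meanwhile it hides the bias of those checks. We call a form used in this way a *carrier*.

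The first lemma supplies a graph whose vertices will be carriers and whose edges will be checks.

**Lemma 1.** *Let $t\ge8$ and $q\ge1$ be integers, and let $m=tq$. There is a connected multigraph with $q+1$ vertices, $m$ edges and maximum degree at most $2t$ whose $m\times(q+1)$ incidence matrix $\mathbf B$ has the following properties. With $\mathcal K=\ker\mathbf B^{T}$,*

$$\sum_{c\in\mathcal K}(4t)^{-wt(c)}\le e,\tag{3.1}$$

*and for every even $s$ with $2\le s\le m/3$,*

$$2^{q-m}\sum_{c\in\mathcal K}\Big(1-\frac{2wt(c)}m\Big)^{s}\le t\Big(\frac sm\Big)^{s/4}.\tag{3.2}$$

The second lemma uses more carriers, but applies to an arbitrary distribution. Its carriers serve as the wires of the linear-size hash function of Ishai, Kushilevitz, Ostrovsky and Sahai [15]; see also Druk and Ishai [16].

**Lemma 2.** *There is an absolute integer constant $c_0\ge1$ with the following property. Let $1\le\Delta<M$ be integers and let $Q$ be a distribution on $\mathcal B^M$. Suppose we are given $M$ forms whose unknown value $u$ has $Q(u)>0$, and $c_0M$ further forms as carriers. A query strategy finds the values of all these forms, with error probability at most $4M2^{-\Delta}$, using at most*

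$$c_0M+\log\frac1{Q(u)}+\Delta+2$$

*checks. Each check is a sum of given forms. Each of the first $M$ forms is used once, and each carrier at most four times.*

Both lemmas are proved in Appendix A.

### B. Interactive Encoding and Decoding Schemes

Let $(X,Y)$ be memoryless, and put

$$h=\mathrm H(X|Y),\qquad \Theta(y)=\mathbb E[(-1)^X|Y=y],\qquad g=\mathbb E\,\Theta(Y)^2 .$$

Note that $h>0$ if and only if $g<1$, and $h<1$ if and only if $g>0$. Assume $h>0$.

The first scheme groups a small fraction of the source bits into pairs, and takes its carriers from the *marked* pairs. There are two marking rules.

- Under the *fair rule*, a pair is marked if $Y_1=Y_2$ and $X_1+X_2=1$. Its first bit is then fair, as in von Neumann's procedure [17]. The information remaining in the pairs is also compressed, following Peres [18].
- Under the *blind rule*, every pair is marked and no feedback is used.

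The parameters $\phi,t,q,a,d,\lambda$ are specified in Section IV-A. The matrix $\mathbf B$ comes from Lemma 1. The $m\times N$ matrices $\mathbf A_1,\mathbf A_2$ are drawn independently as part of $R$. Each column of $\mathbf A_1$ is a sum of $a$ independent uniform unit vectors. Each row of $\mathbf A_2$ is a sum of $d$ independent unit vectors, uniform over the coordinates holding the plain bits defined below.

---

**Algorithm 1** The pair scheme, with parameters $0<\nu\le1/4$ and $K$

1. Cut $x^n$ into $K$ segments of length $N=\lfloor n/K\rfloor$ and send the leftover bits directly. In each segment form $k=\lfloor\nu N\rfloor$ disjoint pairs, and call the other bits *plain*.
2. Send the plain bits and pair sums of segment 1.
3. For $i=2,\dots,K$, do the following.
   - Under the fair rule, the decoder sends $k$ bits identifying the marked pairs of segment $i-1$. Stop with failure if their number differs from $k\phi$ by more than $N^{2/3}$.
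   - Let $u\in\mathcal B^N$ list the plain bits and pair sums of segment $i$, followed by the first bits of the pairs of segment $i-1$, with $0$ in place of those of marked pairs. Let $w$ list the first bits of the first $q+1$ marked pairs of segment $i-1$.
   - The encoder sends $s=(\mathbf A_1+\mathbf A_2)u+\mathbf Bw$, the bit $w_1$, and the first bits of the remaining marked pairs.
   - Let $Q$ be the conditional law of $u$ given $y^n$ and the pair sums of segment $i-1$. The decoder finds $u'$ with $Q(u')\ge2^{-\lambda}$ and $s+(\mathbf A_1+\mathbf A_2)u'\in\operatorname{Im}\mathbf B$, and then solves for $w$. If there is no unique such $u'$, it guesses.
4. Send the first bits of the pairs of segment $K$.

---

The second scheme is a query strategy for an i.i.d. Bernoulli($p$) vector $z^n$ with small $p$. It is a two-pass form of Cascade [10], in which the fair questions carry the biased ones.

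To *bisect* a block of length $b=2^j$ on which $z+\hat z$ has odd parity, ask for the parity of its first half, and continue in the half on which $z+\hat z$ is odd. This is a descent of the binary accumulation tree of [3], directed by the decoder. After $j$ questions of total weight less than $b$, it finds a position where the estimate $\hat z$ is wrong. That position is then corrected.

---

**Algorithm 2** The two-pass strategy, with parameters $b=2^j$ and $K$

1. Cut $z^n$ into $K$ segments of length $N=b\lfloor n/(Kb)\rfloor$ and ask for the leftover bits directly. Partition each segment into blocks of size $b$ twice, first consecutively and then uniformly at random. View each bit as an edge joining its two blocks.
2. Starting from $\hat z=0$, process each segment in three stages.
   - **(a)** Ask for the block parities of the first partition.
   - **(b)** Bisect all its odd blocks in parallel.
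   - **(c)** Ask for the block parities of the second partition. Ask for and correct all bits on cycles of length at most $\log\log N$. Then make $2\lceil\log N\rceil$ sweeps, alternating between the partitions. A sweep bisects in parallel all blocks of its partition on which $z+\hat z$ is odd.
3. Do not ask the questions of stages (a) and (c) directly. Cut each parallel set of them into batches of $M=\lceil\sqrt N\rceil$ forms, padding with zero forms. Obtain each batch by Lemma 2, with $\Delta=\lceil3\log N\rceil$ and with $Q$ the law of its answers given the earlier answers in its segment.
4. Use the stage (b) questions of segment $i$ as carriers for stage (a) of segment $i+1$ and stage (c) of segment $i-1$. Ask unused stage (b) questions directly. As exceptions to step 3, ask stage (a) of segment 1 and stage (c) of segment $K$ directly.
5. Stop with failure if the carriers run out, or if the bound on checks or on weight in Proposition 3 is about to be exceeded.

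---

## IV. Performance: General Case

### A. Specification of Parameters, and Performance for Memoryless Sources

Let $\bar l^*(\epsilon,\beta)$ be the infimum of $\limsup_n\bar l(\mathcal I_n)$ over sequences of schemes with

$$P_e(\mathcal I_n)\to0,\qquad\limsup_n r_f(\mathcal I_n)\le h+\epsilon,\qquad\limsup_n r_b(\mathcal I_n)\le\beta .$$

The schemes may depend on the statistics of the pair.

**Theorem 1.** *Let $(X,Y)$ be memoryless, with $X$ binary, $\mathcal Y$ finite and $0<h<1$. Then $\bar l^*(0,0)=\infty$. For $\epsilon,\beta\ge0$, as $\epsilon+\beta\downarrow0$,*

$$\bar l^*(\epsilon,\beta)=\frac{h}{\ln(1/g)}\ln\frac1{\epsilon+\beta}+O\Big(\ln\ln\frac1{\epsilon+\beta}\Big),\tag{4.1}$$

*where the implied constant depends only on the law of $(X,Y)$.*

To specify Algorithm 1, let $\phi>0$ be the probability that a pair is marked, and let

$$\psi=\phi\,\mathrm H(X_1\mid Y_1,Y_2,X_1+X_2,\ \text{the pair is marked}).$$

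Then $0\le\psi\le h$, and $\psi=\phi$ under the fair rule. Set

$$t=\Big\lceil\frac2{\nu\phi}\Big\rceil+1,\qquad\eta=\frac{1-g}{\ln(4t)},\qquad\delta=\frac{h^2}{1400},$$

$$d=\Big\lceil\frac{\ln(4t)}{-\ln(g+\eta)}\Big\rceil,\qquad a=2\Big\lceil\frac{\ln(8/\eta^2)}{4\delta}\Big\rceil,\tag{4.2}$$

$$\lambda=Nh-k\psi+N^{2/3},\qquad q=\Big\lceil\frac{\lambda+N^{2/3}}{t-1}\Big\rceil .$$

The upper bound in Theorem 1 follows from the next result, proved in Appendix B.

**Proposition 1.** *Let $h>0$, and let $K\to\infty$ sufficiently slowly with $n$. Then Algorithm 1 has vanishing word error probability. For large $n$ and every input, its checks have total weight at most $(d(h+\nu)+2a+3)n$. Under the fair rule it sends at most $n(h+o(1))$ forward bits and $\nu n$ backward bits. Under the blind rule it sends at most $n(h+\nu+o(1))$ forward bits and no backward bits.*

The lower bound follows from an inequality in which the dependence between the matrix and the source is arbitrary.

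**Proposition 2.** *Let $(X,Y)$ be as in Theorem 1. Let $\sigma>0$ be sufficiently small, $L=\ln(1/\sigma)$ and $n\ge1/\sigma$. Let $F$ be a discrete random variable that determines a matrix $\mathbf A$ with $m$ linearly independent rows. If*

$$\mathrm I(X^n,Y^n;F)\le\sigma n,\qquad\mathbb Em\le(h+\sigma)n,\qquad\mathrm H(X^n|Y^n,F,\mathbf AX^n)\le\sigma n,$$

*then*

$$\frac1n\mathbb E\,wt(\mathbf A)\ge\Big(h-2\sigma-\frac8L\Big)\frac{L-11\ln L}{\ln(1/g)} .$$

The difficulty is that a few columns of large weight can meet every row, and a little feedback can change their distribution completely. Algorithm 1 exploits exactly this. The proof therefore conditions on the heaviest columns, at a scale chosen separately for each row. Proposition 2 and Theorem 1 are proved in Appendix C.

**Remark 1.** The density (4.1) is attained by syndrome accumulation on a nonsquare matrix fixed in advance, with the feedback selecting only which rows to add. Take the rows used in steps 1 and 2, and the parts of the rows of $\mathbf A_1+\mathbf A_2$ that involve plain bits and pair sums. Add $a+2t+1$ unit rows for the first bit of every pair. The checks of Algorithm 1 are sums over disjoint sets of these rows. The added density is at most $\nu(a+2t+1)=O(1)$.

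**Remark 2.** The lower bound needs only vanishing bit error probability. It does use the requirement that the feedback determine the checks. If $Y$ were constant, for example, an encoder free to adapt to $x^n$ could mark the pairs by itself.

### B. Performance for Individual Sequences

Let $\mathcal C_n$ be a code such that $\{\mathcal C_n(x^n,y^n):x^n\in\mathcal B^n\}$ is a prefix code for each $y^n$. As in [3], write $nh_n(x^n|y^n)$ for its length function.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\epsilon>0$ there are $\kappa>0$ and $n_0$ such that, for every $n\ge n_0$, finite $\mathcal Y$ and code $\mathcal C_n$, some scheme $\mathcal I_n$ satisfies*

$$r_f(x^n,y^n|\mathcal I_n)\le h_n(x^n|y^n)+\epsilon,$$

$$r_b(x^n,y^n|\mathcal I_n)\le r_f(x^n,y^n|\mathcal I_n)+\lceil\log|\mathcal Y|\rceil,$$

$$P_e(\mathcal I_n|x^n,y^n)\le2^{-\kappa n}$$

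*for all $(x^n,y^n)$, and its checks always have total weight at most $Cn$.*

*If $\mathcal Y=\mathcal B$ and $h_n(x^n|y^n)$ depends only on $x^n+y^n$, the term $\lceil\log|\mathcal Y|\rceil$ can be omitted, and the encoder also learns $y^n$ with the same error probability.*

### C. Performance for Stationary, Ergodic Sources

Choose universal codes $\mathcal C_n$ with $h_n(X^n|Y^n)\to\mathrm H(X|Y)$ almost surely for every stationary, ergodic pair [19]. Here $\mathrm H(X|Y)$ is the conditional entropy rate.

**Theorem 3.** *For every finite $\mathcal Y$ there is one sequence of schemes, with checks of total weight at most $Cn$, such that every stationary, ergodic pair on $\mathcal B\times\mathcal Y$ has*

$$\lim_n r_f(\mathcal I_n)=\mathrm H(X|Y),\qquad\limsup_n r_b(\mathcal I_n)\le\mathrm H(X|Y)+\lceil\log|\mathcal Y|\rceil,$$

*and $P_e(\mathcal I_n)\le2^{-\sqrt n}$ for large $n$.*

Theorems 2 and 3 are proved in Appendix E. In comparison with [3, Theorem 2], there is no limit in the degree and no dense auxiliary matrix. The price is a positive backward rate, which by Theorem 1 cannot be avoided.

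## V. Performance: Binary Symmetric Case

Let $X=Y+Z$, where $Y$ is uniform and $Z$ is an independent Bernoulli($p$) bit with $0<p<1/2$. Then $h=\mathrm H(p)$ and $g=(1-2p)^2$. Theorem 1 describes small $\beta$ at fixed $p$. We now let $p\to0$ with $\beta=\mathrm H(p)$, which is the rate needed for the encoder to learn $Y$ as well.

In Algorithm 2, choose $b=2^j$ so that

$$\frac{16c_0}{\log(1/p)}<\gamma\triangleq pb\le\frac{32c_0}{\log(1/p)} .$$

There is an absolute $p_0>0$ such that $p\le p_0$ implies $j\ge\frac12\log(1/p)\ge2$ and

$$j\gamma\ge8c_0,\qquad c_0\gamma\le1/8.\tag{5.1}$$

**Proposition 3.** *Fix $p\le p_0$, and let $K\to\infty$ sufficiently slowly with $n$. Algorithm 2 finds an i.i.d. Bernoulli($p$) vector with vanishing error probability, using at most $n(\mathrm H(p)+o(1))$ checks of total weight at most $(2+9\gamma)n$.*

**Theorem 4.** *For the binary symmetric pair with $p\le p_0$, and every $\beta\ge\mathrm H(p)$,*

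$$2-\mathrm H(p)\le\bar l^*(0,\beta)\le2+\frac{288c_0}{\log(1/p)} .$$

Both results are proved in Appendix D.

## VI. Conclusion

For memoryless sources, sparse parity checks force a positive total redundancy even when the decoder selects them. That redundancy can be placed on either link without changing the leading term of the density. With ample feedback, an absolute constant density gives zero forward redundancy universally.

The results are asymptotic, and no efficient decoder is claimed. It remains open whether the remainder in (4.1) is $O(1)$, what the best constant in Theorem 2 is, and how far the backward rate in that theorem can be reduced.

## Appendix A
### Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take the union of $t$ independent uniform Hamilton paths on $v=q+1$ vertices, keeping parallel edges. A prescribed set of $l$ edges lies on one such path with probability at most $2^l/(v)_l$.

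A cycle of length $\ell$ is specified by a sequence of distinct vertices and an assignment of its edges to the paths. There are at most $(v)_\ell t^\ell$ choices. If $l_i$ edges are assigned to path $i$, then $\prod_i(v)_{l_i}\ge(v)_\ell$. So the expected number of cycles of length $\ell$ is at most $(2t)^\ell$.

We can therefore fix a graph for which the sum of $(4t)^{-|\Gamma|}$ over all cycles $\Gamma$ is at most 1. Every element of $\mathcal K$ is an edge-disjoint union of cycles. Hence the left side of (3.1) is at most $\prod_\Gamma(1+(4t)^{-|\Gamma|})\le e$.

The space $\mathcal K=(\operatorname{Im}\mathbf B)^\perp$ has dimension $m-q$. By Fourier inversion, the left side of (3.2) is the probability that a sum of $s$ independent uniform unit vectors in $\mathcal B^m$ lies in $\operatorname{Im}\mathbf B$. As $s$ is even, this sum has nonnegative Fourier coefficients, so no value is more likely than $0$. The value $0$ requires the summands to be matched in equal pairs, which has probability at most $(s/m)^{s/2}$.

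A vector of $\operatorname{Im}\mathbf B$ is determined by its restriction to any one of the paths. If its weight is at most $s$, some restriction has weight at most $s/t$. The number of such vectors is thus at most

$$t\sum_{i\le s/t}\binom qi\le t\Big(\frac{em}s\Big)^{s/t}\le t\Big(\frac ms\Big)^{s/4},$$

where we used $m/s\ge3$ and $t\ge8$. Multiplying the two bounds gives (3.2). ∎

*Proof of Lemma 2.* Let $\mathbf E_1:\mathcal B^M\to\mathcal B^{M_1}$ and $\mathbf E_2:\mathcal B^{2M}\to\mathcal B^{M_2}$ be given by F1. Let $\mathbf T$ be an $M_2\times M_1$ matrix with independent rows. Each row is a sum of $d_0=\lceil\delta_0^{-2}\rceil$ independent uniform unit vectors, each multiplied by an independent fair bit. Put $\mathbf G=\mathbf E_2^T\mathbf T\mathbf E_1$.

For nonzero $v\in\mathcal B^M$ and $c\in\mathcal B^{2M}$,

$$\mathbb E(-1)^{c\cdot\mathbf Gv}=\Big(1-\frac{wt(\mathbf E_1v)}{M_1}\Big)^{d_0\,wt(\mathbf E_2c)}\le e^{-M_2}\le2^{-2M}.$$

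Hence the first $i\le2M$ bits of $\mathbf Gv$ all vanish with probability at most $2^{-i}+2^{-2M}\le2^{1-i}$.

Reversing the wires of a linear circuit computes the transpose, so $\mathbf G$ has a circuit of size $O(M)$. After inserting copy nodes, we may assume it has at most $c_0M$ nodes, fan-in and fan-out at most two, and distinct output nodes.

Assign a carrier to each node, and ask for unassigned carriers directly. For an input node, ask for the sum of its carrier and the corresponding form. For any other node, ask for the sum of its carrier and those of its predecessors. This uses at most $c_0M$ checks in all.

By induction along the circuit, we now know, for every node, the sum of its carrier and the value of the node on input $u$. Asking for the carrier of an output node therefore reveals a bit of $\mathbf Gu$. Once $u$ is known, so are all carriers. Each carrier is used at most four times.

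Let $Q'=(Q+2^{-M})/2$. Ask for the outputs in order, and stop at the first $i$ at which some $u'$ with $Q'(u')\ge2^{\Delta-i}$ agrees with them. This is a threshold rule as in [1], [3]. The true $u$ qualifies by step $\lceil\log(1/Q'(u))\rceil+\Delta$. That number is at most $2M$, and at most $\log(1/Q(u))+\Delta+2$. At step $i$ there are at most $2^{i-\Delta}$ candidates, so the error probability is at most

$$\sum_{i=1}^{2M}2^{i-\Delta}2^{1-i}=4M2^{-\Delta}.\qquad∎$$

## Appendix B
### Proof of Proposition 1

Fix $K$ and let $N\to\infty$. Consider one iteration of step 3, with $u$ and $Q$ defined from the true pair sums of the previous segment. This agrees with the algorithm until its first error.

*Rates and weight.* The law $Q$ is a product law. Under the source distribution, $\log(1/Q(u))$ is a sum of $N$ independent bounded terms. By the chain rule for a pair, its mean is $\lambda_0=Nh-k\psi$. On average $k\phi$ coordinates of $u$ are replaced by zero, so $\lambda_0\le N-k\phi$.

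By Chebyshev's inequality, with probability $1-o(1)$ we have $Q(u)\ge2^{-\lambda}$, and the number of marked pairs is within $N^{2/3}$ of $k\phi$. Since $q\le\nu\phi N/2+o(N)$, there are then enough carriers. For large $N$,

$$m-q\ge\lambda+N^{2/3},\qquad\frac{Nh}2\le m\le\lambda_0+k\phi\le N\min\{1,h+\nu\}.\tag{B.1}$$

The number of checks in the iteration is $m-q$ plus the number of marked pairs. This is at most

$$Nh+k(\phi-\psi)+o(N).$$

The forms in $u$ have total weight at most $2N$. Thus $\mathbf A_1$, $\mathbf A_2$, $\mathbf B$ and the direct checks contribute weight at most $2aN$, $dm$, $2m$ and $k$, respectively. Steps 1, 2 and 4 together use at most $2N$ checks, of total weight at most $2N$. This gives the stated bounds, with an additional $2/K$ in the forward rate.

*Error probability.* For $v\in\mathcal B^N$, let $\rho(v)$ be the average of $(-1)^{v_i}$ over the plain coordinates. Fourier inversion gives

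$$\pi(v)\triangleq\Pr\{(\mathbf A_1+\mathbf A_2)v\in\operatorname{Im}\mathbf B\}=2^{q-m}\sum_{c\in\mathcal K}\Big(1-\frac{2wt(c)}m\Big)^{a\,wt(v)}\rho(v)^{d\,wt(c)}.\tag{B.2}$$

We bound the expected sum of $\pi(v)$ over $v=u+u'\ne0$ with $Q(u')\ge2^{-\lambda}$. There are three cases, which together cover all such $v$.

*Case 1: $wt(v)=i\le\delta N$.* We have $a\ge8$ and $8i\le m/3$. So (B.2) and (3.2) give $\pi(v)\le t(8i/m)^{2i}$. Summing over all such vectors and using $m\ge Nh/2$ yields at most

$$t\sum_{1\le i\le\delta N}\Big(\frac{64eNi}{m^2}\Big)^i\le t\sum_{1\le i\le\delta N}\Big(\frac i{2\delta N}\Big)^i=O(1/N).$$

*Case 2: $wt(v)>\delta N$ and $|\rho(v)|>g+\eta$.* Extend the sum in (B.2) to all of $\mathcal B^m$, and use $|1-2x|^s\le e^{-2sx}+e^{-2s(1-x)}$ for $0\le x\le1$. Since $m\le N$,

$$\pi(v)\le2^{q-m+1}(1+e^{-2a\delta})^m\le2^{q-m+1}e^{\eta^2N/8}.$$

Draw $U'$ from $Q$, conditionally independently of $u$. Averaged over the side information, the signs $(-1)^{u_i+U'_i}$ on the plain coordinates are i.i.d. with mean $g$. There are at least $N/2$ of them. Hoeffding's inequality gives

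$$\Pr\{|\rho(u+U')|>g+\eta\}\le2e^{-\eta^2N/4}.$$

The expected number of candidates in this case is therefore at most $2^{\lambda+1}e^{-\eta^2N/4}$. By (B.1), their contribution is at most $4e^{-\eta^2N/8}$.

*Case 3: $|\rho(v)|\le g+\eta$.* Here $|\rho(v)|^d\le1/(4t)$, so (3.1) gives $\pi(v)\le e\,2^{q-m}$. There are at most $2^\lambda$ candidates, and they contribute at most $e\,2^{-N^{2/3}}$.

Thus $u$ is recovered with probability $1-o(1)$. Because the graph is connected, $\mathbf Bw$ and $w_1$ then determine $w$. A union bound over the iterations gives vanishing error for each fixed $K$. A diagonal choice of $K=K_n\to\infty$ completes the proof. ∎

## Appendix C
### Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Given $F$, relabel the coordinates so that the column weights of $\mathbf A$ satisfy $l_1\ge\dots\ge l_n$. Identify each row with its support $S$. All norms $\|\cdot\|$ below are $L^2$ norms conditional on $F$.

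*Step 1: the rows have small bias.* For an integer $i\ge0$, put

$$\mu_{S,i}=\mathbb E\big[(-1)^{\sum_{j\in S}X_j}\,\big|\,F,Y^n,X^{\min(i,n)}\big].$$

The hypotheses give

$$\mathrm H(\mathbf AX^n|F,Y^n)\ge\mathrm H(X^n|F,Y^n)-\sigma n\ge(h-2\sigma)n.\tag{C.1}$$

In particular, $\mathbb Em\ge(h-2\sigma)n$. Conditioning on $i$ more bits lowers the left side of (C.1) by at most $i$. A sign with mean $\mu$ has entropy at most $1-\mu^2/(2\ln2)$. By subadditivity, for $i\ge3\sigma n$,

$$\mathbb E\sum_S\|\mu_{S,i}\|^2\le(2\ln2)(3\sigma n+i)\le3i.\tag{C.2}$$

*Step 2: the source is only slightly disturbed.* Let $W_j=(X_j,Y_j)$. With divergence measured in nats, define $\delta_j\ge0$ by

$$\delta_j^2=2\,\mathbb E\big[D(P_{W_j|F,W^{j-1}}\,\|\,P_{XY})\,\big|\,F\big].$$

The chain rule gives

$$\mathbb E\sum_j\delta_j^2\le2\sigma n.\tag{C.3}$$

Let $\xi_j=\Theta(Y_j)(-1)^{X_j}$. Then $|\xi_j|\le1$, and under $P_{XY}$ both $\xi_j$ and $\xi_j^2$ have mean $g$. By Pinsker's inequality,

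$$\big\|\mathbb E[\xi_j|F,W^{j-1}]-g\big\|\le\delta_j,\qquad\big\|\mathbb E[\xi_j^2|F,W^{j-1}]-g\big\|\le\delta_j.\tag{C.4}$$

*Step 3: a slightly disturbed row keeps its bias.* Write $S\cap(i,n]=\{j_1<\dots<j_D\}$. We claim that

$$\sum_{k=1}^D\delta_{j_k}g^{-(k+1)/2}\le\frac14\quad\Longrightarrow\quad\|\mu_{S,i}\|^2\ge\frac{g^D}8.\tag{C.5}$$

Put $\Pi_k=\xi_{j_1}\cdots\xi_{j_k}$, and let

$$\alpha_k=g^{-k}\,\mathbb E[\Pi_k|F],\qquad\zeta_k=g^{-k}\,\mathbb E[\Pi_k^2|F],$$

so that $\alpha_0=\zeta_0=1$. Apply (C.4) and the Cauchy-Schwarz inequality, using $\Pi_{k-1}^4\le\Pi_{k-1}^2$ for the second sequence. This gives

$$\max\{|\alpha_k-\alpha_{k-1}|,\ |\zeta_k-\zeta_{k-1}|\}\le\delta_{j_k}g^{-(k+1)/2}\sqrt{\zeta_{k-1}} .$$

Under the hypothesis of (C.5), induction gives $\zeta_k\le2$ for all $k$, and hence $\alpha_D\ge1/2$.

The product $\prod_k\Theta(Y_{j_k})$ is a function of $Y^n$, and its square is $\Pi_D^2$. Conditioning on $F,Y^n,X^{\min(i,n)}$ and applying Cauchy-Schwarz again,

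$$g^D/2\le\mathbb E[\Pi_D|F]\le\|\mu_{S,i}\|\,\|\Pi_D\|\le\|\mu_{S,i}\|\sqrt{2g^D}.$$

This proves (C.5).

*Step 4: most rows are good.* Set

$$i_0=\lceil32L^8\sigma n/g\rceil,\qquad i_s=2^si_0\quad(0\le s\le J),\qquad J=\lceil\log(1/\sigma)\rceil .$$

For small $\sigma$ we have $i_0\ge3\sigma n$, $i_J\ge n$ and $J+1\le2L$. Call a row $S$ *good* if

$$\Gamma_S\triangleq\sum_{j\in S}\sqrt j\,\delta_j\le L^4\sqrt{\sigma n}\qquad\text{and}\qquad\sum_{s=0}^J\frac{\|\mu_{S,i_s}\|^2}{i_s}\le\frac{L^2}n.\tag{C.6}$$

We may assume $\mathbb E\,wt(\mathbf A)\le L^2n$, since otherwise the conclusion holds for small $\sigma$. The ordering of the columns gives $jl_j\le wt(\mathbf A)$. Therefore

$$\sum_S\Gamma_S=\sum_jl_j\sqrt j\,\delta_j\le\Big(\sum_jjl_j^2\Big)^{1/2}\Big(\sum_j\delta_j^2\Big)^{1/2}\le wt(\mathbf A)\Big(\sum_j\delta_j^2\Big)^{1/2}.$$

By (C.3), the event $\sum_j\delta_j^2>L^2\sigma n$ has probability at most $2/L^2$. As $m\le n$, it accounts for at most $2n/L^2$ rows in expectation. Outside this event, Markov's inequality shows that the expected number of rows violating the first condition in (C.6) is at most $n/L$.

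By (C.2), the expected number violating the second condition is at most $3(J+1)n/L^2\le6n/L$. So the expected number of good rows is at least $(h-2\sigma-8/L)n$.

*Step 5: good rows are long.* Fix a good row $S$. Let $D_s=|S\cap(i_s,n]|$, and choose $s^*$ to maximize $g^{D_s}/i_s$.

Let $j_k$ be the $k$th element of $S\cap(i_{s^*},n]$, and choose $s>s^*$ with $i_{s-1}<j_k\le i_s$. Then $k\le D_{s^*}-D_s$. By the choice of $s^*$,

$$g^{-k}\le g^{D_s-D_{s^*}}\le\frac{i_s}{i_{s^*}}\le\frac{2j_k}{i_0}.$$

It follows that

$$\sum_k\delta_{j_k}g^{-(k+1)/2}\le\sqrt{\frac2{g\,i_0}}\;\Gamma_S\le\frac14 .$$

So (C.5) applies with $i=i_{s^*}$. Together with (C.6), it gives

$$\frac{g^{|S|}}{i_0}\le\frac{g^{D_0}}{i_0}\le\frac{g^{D_{s^*}}}{i_{s^*}}\le\frac{8\|\mu_{S,i_{s^*}}\|^2}{i_{s^*}}\le\frac{8L^2}n .$$

Since $\sigma n\ge1$, we have $i_0\le33L^8\sigma n/g$. Hence $g^{|S|}\le L^{11}\sigma$ for small $\sigma$, that is,

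$$|S|\ge\frac{L-11\ln L}{\ln(1/g)} .$$

Summing over the good rows proves the proposition. ∎

*Proof of Theorem 1.* For the lower bound, take any small $\sigma>\epsilon+\beta$. Let $F$ consist of $R$ and the backward bits, and let $\mathbf A$ be as in Section II.

Given $R$, the complete backward strings form a prefix set. Hence $\mathrm I(X^n,Y^n;F)\le nr_b(\mathcal I_n)$. Also $\mathbb Em\le nr_f(\mathcal I_n)$. The decoder's output is a function of $(Y^n,F,\mathbf AX^n)$, so Fano's inequality gives $\mathrm H(X^n|Y^n,F,\mathbf AX^n)=o(n)$. Applied bit by bit, it gives the same conclusion under vanishing bit error probability.

Proposition 2 therefore applies for large $n$. Taking $\sigma=2(\epsilon+\beta)$ gives the lower bound in (4.1). When $\epsilon=\beta=0$, letting $\sigma\to0$ gives $\bar l^*(0,0)=\infty$.

For the upper bound, apply Proposition 1 with $\nu=\max\{\epsilon,\beta\}\ge(\epsilon+\beta)/2$. Use the fair rule if $\beta\ge\epsilon$, and the blind rule otherwise. By (4.2),

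$$d=\frac{\ln(1/\nu)}{\ln(1/g)}+O(1),\qquad a=O\Big(\ln\ln\frac1\nu\Big),$$

which gives (4.1). ∎

## Appendix D
### Proofs of Proposition 3 and Theorem 4

*Proof of Proposition 3.* Fix $K$ and let $N\to\infty$. We first analyze one segment with correct answers. Call an edge an *error* if its bit of $z$ is 1.

*Number of errors.* A block is odd with probability $(1-(1-2p)^b)/2\ge\gamma-\gamma^2$. With probability $1-o(1)$, the segment has at most $pN+N^{2/3}$ errors, and the first partition has at least $(\gamma-\gamma^2)N/b-N^{2/3}$ odd blocks. In that event, the number of bisections in stage (b) lies between $\frac34\gamma N/b$ and $2\gamma N/b$.

Every bisection removes an error and creates none. So stage (c) makes at most $2\gamma^2N/b$ bisections.

*Correctness.* The graph is a $b$-regular bipartite configuration graph. Its expected number of cycles of length $2l$ is

$$\frac{((N/b)_l)^2\,(b(b-1))^{2l}}{2l\,(N)_{2l}}\le b^{2l},$$

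because $\prod_{i<l}(N-ib)^2\le2(N)_{2l}$ for $b\ge3$. The following statements thus hold with probability $1-o(1)$.

- At most $\sqrt N$ edges lie on cycles of length at most $\log\log N$, since their expected number is polylogarithmic in $N$.
- No longer cycle consists of errors, since $\sum_{\ell>\log\log N}\gamma^\ell\to0$.
- No path of $\lceil\log N\rceil$ edges consists of errors, since the expected number of such paths is at most $2N\gamma^{\log N}\to0$.

When the sweeps begin, the remaining errors therefore form a forest with no such path. A leaf of this forest is an odd block, so two consecutive sweeps remove all pendant edges. The prescribed sweeps thus remove all errors.

*Supply of carriers.* Stages (a) and (c) consist of $O(\log N)$ parallel sets of questions, so padding adds $o(N)$ forms. By (5.1), one stage (a) and one stage (c) together need at most

$$c_0(2+2j\gamma^2)\frac Nb+o(N)\le\frac12j\gamma\frac Nb+o(N)$$

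carriers. Stage (b) consists of $j$ successive levels, each with at least $\frac34\gamma N/b$ questions. Cut each level into groups of $c_0M$, and finish one level before starting the next. This supplies at least $\frac34j\gamma N/b-o(N)$ carriers, which is enough.

There are $O(\sqrt N)$ batches in all. By Lemma 2, all are decoded correctly with probability $1-o(1)$.

*Number of checks.* Each stage (b) answer is fair given the earlier answers in its segment. Indeed, exchanging the two halves of the current odd interval preserves the conditional law and changes the answer.

Charge the term $c_0M$ in Lemma 2 to the carriers. Every stage (b) question then costs one check, which is its conditional self-information. Every batch costs its conditional self-information plus at most $\Delta+2$.

The answers in a segment are a function of its bits, given the partitions. By the chain rule, their self-informations sum to at most that of the segment, which is at most $N\mathrm H(p)+o(N)$ in the event above. The two stages asked directly add $O(N)$ checks, with a constant independent of $K$. The total is at most $n(\mathrm H(p)+O(1/K)+o(1))$.

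*Weight.* In one segment, the block parities contribute $2N$ and the short cycles at most $\sqrt N$. The bisections of stage (c) contribute at most $2\gamma^2N$. Those of stage (b), each used at most four times, contribute at most $8\gamma N$. Including the leftover bits, the total is at most $(2+9\gamma)n$ for large $N$.

Letting $K\to\infty$ slowly, the stated bounds hold with probability $1-o(1)$. Step 5 enforces them on every input. ∎

*Proof of Theorem 4.* Apply Algorithm 2 to $X^n+Y^n$, with the decoder returning every answer. Both rates are at most $\mathrm H(p)+o(1)$, and Proposition 3 gives the upper bound.

For the lower bound, condition on $R$, $Y^n$ and the forward bits. The source words consistent with these form a coset of $\ker\mathbf A$. So the posterior of $Z^n$ is its prior restricted to a coset.

If $\ker\mathbf A$ contains a word of weight one or two, every point of that coset has posterior probability at most $(1+p^2/(1-p)^2)^{-1}<1$. Vanishing word error therefore implies that, with probability $1-o(1)$, the columns of $\mathbf A$ are nonzero and distinct. If $\mathbf A$ has $m$ rows, at most $m$ columns then have weight one, and $wt(\mathbf A)\ge2n-m$. Hence

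$$\bar l(\mathcal I_n)\ge2-r_f(\mathcal I_n)-o(1).\qquad∎$$

## Appendix E
### Proofs of Theorems 2 and 3

There is an absolute constant $C_0$ such that, for each fixed $p\in(0,1)$, a query strategy finds an i.i.d. Bernoulli($p$) vector of length $N$ with vanishing error, using at most $N(\mathrm H(p)+o(1))$ checks of total weight at most $C_0N$.

For $p\le p_0$ this is Proposition 3. For $p_0\le p\le1/2$, use Proposition 1 with constant $Y$, the fair rule and $\nu=1/4$. Here $h\ge\mathrm H(p_0)$, $\phi\ge p_0$ and $g\le(1-2p_0)^2$, so $a$ and $d$ are bounded by absolute constants. For $p>1/2$, complement the bits.

Put $C_1=2C_0+1$. We use the inequality $|\mathrm H(p)-\mathrm H(p')|\le\mathrm H(|p-p'|)$, valid for $|p-p'|\le1/2$.

**Lemma 3.** *Fix $\epsilon>0$. For large $N$ there is a query strategy of total weight at most $C_1N$ which, with probability $1-o(1)$ uniformly in $z\in\mathcal B^N$, outputs $z$ after at most $N(\mathrm H(wt(z)/N)+\epsilon)$ checks.*

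*Proof.* Choose $0<\tau\le1/10$ with $\mathrm H(4\tau)+5\tau\le\epsilon$. Put $s=\lceil\tau N\rceil$ and $N_1=N+3s$.

Ask for $s$ independent uniform positions, and let $\hat w$ be $N$ times their average. Let $p$ be the least multiple of $\tau$ exceeding $\hat w/N_1$. Since $\hat w/N_1<1-\tau$, this $p$ lies in a fixed finite subset of $(0,1)$.

Append $3s$ known dummy bits, of which $\lfloor pN_1-\hat w\rfloor$ are ones. Permute all $N_1$ bits uniformly, ask for the last $s$ directly, and run the Bernoulli($p$) strategy on the rest. Dummy bits are omitted from the checks and added to the answers. The total weight is at most $2s+C_0(N+2s)\le C_1N$.

Fix $\Lambda>0$. By Chebyshev's inequality, $|\hat w-wt(z)|\le\Lambda\sqrt N$ except with probability $1/(4\tau\Lambda^2)$. Condition on such a $\hat w$. The padded vector then has weight $w_1$ with $|w_1-pN_1|\le\Lambda\sqrt N+1$. After the permutation, its first $N_1-s$ bits equal $v$ with probability

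$$P_p(v)\,\frac{\Pr\{\mathrm{Bin}(s,p)=w_1-wt(v)\}}{\Pr\{\mathrm{Bin}(N_1,p)=w_1\}},$$

where $P_p$ is the i.i.d. law. By Stirling's formula, the fraction is bounded by a constant depending only on $\tau$ and $\Lambda$. So the conditional error probability tends to zero, uniformly in $z$.

Moreover, $|p-wt(z)/N|\le4\tau$ for large $N$. The number of checks is then at most

$$2s+(N+2s)(\mathrm H(p)+o(1))\le N\big(\mathrm H(wt(z)/N)+\mathrm H(4\tau)+5\tau\big).$$

As $\Lambda$ is arbitrary, the lemma follows. ∎

The next lemma reveals coordinates in random order to make the remaining ones nearly independent. This is the idea behind Montanari's pinning argument [20].

**Lemma 4.** *Fix $\epsilon>0$. For all large $n$ and every distribution of $X^n$ on $\mathcal B^n$, there is a query strategy of total weight at most $C_1n$ whose number of checks $m$ satisfies*

$$\mathbb Em+n\Pr\{\text{error}\}\le\mathrm H(X^n)+\epsilon n .$$

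*Proof.* Fix $K\ge2$ with $1/K+\mathrm H(1/K)\le\epsilon/3$. Put the coordinates in a uniformly random order $\varpi$, and cut them into $K$ chunks of length $N=\lfloor n/K\rfloor$.

Process the chunks in turn. For each coordinate $i$ of the current chunk, let $p_i$ be the probability that $X_i=1$ given the previous chunks. Divide the chunk into $K$ classes, according to which of $K$ equal subintervals of $[0,1]$ contains $p_i$. Apply Lemma 3 with parameter $\epsilon/3$ to each class of size at least $\sqrt n$. Ask for all other bits directly. Stop if the values decoded so far have probability zero.

The total weight is at most $C_1n$, and hence so is $m$. There are at most $K^2$ calls to Lemma 3. The event that one of them fails therefore contributes $o(n)$ to $\mathbb Em+n\Pr\{\text{error}\}$, uniformly in the distribution.

Consider a class $G$ defined from the true previous chunks, and let $\hat p_G$ be its fraction of ones. By concavity, conditionally on those chunks,

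$$\mathbb E\big[|G|\,\mathrm H(\hat p_G)\big]\le|G|\,\mathrm H\Big(\frac1{|G|}\sum_{i\in G}p_i\Big)\le\sum_{i\in G}\big(\mathrm H(p_i)+\mathrm H(1/K)\big).$$

Let $f(i)=\mathrm H(X_{\varpi(i+1)}|X_{\varpi(1)},\dots,X_{\varpi(i)},\varpi)$. By symmetry of the random order, $f$ is nonincreasing, and $\sum_{i=0}^{n-1}f(i)=\mathrm H(X^n)$. Thus, summing over all chunks,

$$\mathbb E\sum_i\mathrm H(p_i)=N\sum_{k=0}^{K-1}f(kN)\le N+\mathrm H(X^n).$$

Combining these bounds gives $\mathbb Em+n\Pr\{\text{error}\}\le\mathrm H(X^n)+2\epsilon n/3+o(n)$. ∎

*Proof of Theorem 2.* Assume $\epsilon\le1$ and fix $y^n$. Consider a finite zero-sum game. One player chooses a deterministic query strategy of total weight at most $C_1n$, and the other chooses $x^n$. The cost to the first player is

$$m+n\,\mathbf 1\{\text{error}\}-nh_n(x^n|y^n).$$

For every distribution of $X^n$, Kraft's inequality gives $\mathrm H(X^n)\le n\,\mathbb Eh_n(X^n|y^n)$. By Lemma 4, some strategy then has expected cost at most $\epsilon n/4$. By the minimax theorem, one randomized strategy satisfies

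$$\mathbb Em+n\Pr\{\text{error}\}\le nh_n(x^n|y^n)+\epsilon n/4\quad\text{for every }x^n.\tag{E.1}$$

Run this strategy, and test its output $\hat x^n$ in two ways. First, ask for the syndrome of $x^n$ under a matrix from F2 with at most $\epsilon n/4$ rows and distance at least $\delta n$. Second, ask for $\lceil\epsilon n/4\rceil$ independent uniform positions. If any answer disagrees with $\hat x^n$, ask for all $n$ bits directly.

A wrong estimate that passes the first test differs from $x^n$ in at least $\delta n$ positions. It passes the second with probability at most $(1-\delta)^{\epsilon n/4}$, which gives the error bound.

All $n$ bits are requested only when the estimate is wrong. So by (E.1), the expected number of checks is at most $n(h_n(x^n|y^n)+\epsilon)$ for large $n$. Their total weight is at most $Cn$, with $C=C_1+5$.

To obtain a scheme, the decoder first sends $y^n$, which selects the strategy, and then returns every answer. If $h_n$ depends only on $x^n+y^n$, a single strategy is applied to that sum, and $y^n$ need not be sent. The encoder then sees every answer, so it learns $x^n+y^n$ and hence $y^n$. ∎

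*Proof of Theorem 3.* Apply Theorem 2 to the universal codes $\mathcal C_n$. Let $\epsilon_n\to0$ so slowly that $n\ge n_0(\epsilon_n)$ and $\kappa(\epsilon_n)\ge n^{-1/2}$ for large $n$. This gives the bounds on weight and error.

The forward rate is at most $\min\{C,\,h_n(X^n|Y^n)+\epsilon_n\}$. Bounded convergence gives $\limsup_n r_f(\mathcal I_n)\le\mathrm H(X|Y)$, and the bound on the backward rate follows.

Given $R$ and $Y^n$, the complete forward strings form a prefix set. Fano's inequality therefore gives $nr_f(\mathcal I_n)\ge\mathrm H(X^n|Y^n)-o(n)$, which completes the proof. ∎
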